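# A Short Proof of Dümbgen's Expansion for Tyler's M-Estimator of Scatter in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent observations from a spherically symmetric distribution on $\mathbf R^p\setminus\{0\}$, where $p\to\infty$ and $p/n\to0$. Dümbgen (1997, 1998) obtained linear expansions in spectral norm for Tyler's M-estimator of scatter and for its symmetrized version. He deduced that the condition number of Tyler's estimator is $1+(4+o_p(1))(p/n)^{1/2}$. We give a short proof of his full theorem from a contraction argument and one elementary exponential inequality. It needs no truncation, no net of matrices and no special inequality for degenerate U-statistics. It also reduces the bound for the expected remainder from $O(\log(n/p)\,p/n)$ to $O(p/n)$. The same two tools yield his theorem for non-spherical distributions, which assumes moment conditions and $p=O(n^{1/2})$.

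*Keywords and phrases:* contraction, dimensional asymptotics, scatter matrix, symmetrization, trace norm, U-statistic

## 1 Introduction

Tyler's (1987) M-estimator of scatter depends only on the directions of the observations. Dümbgen (1997, 1998) showed that in high dimension, discarding their lengths costs nothing to first order. Let $\widehat P_n$ be the empirical distribution of a sample from a distribution on $\mathbf R^p\setminus\{0\}$ which is elliptically symmetric around zero with scatter matrix $\Sigma_n$. Write $\Sigma(\widehat P_n)$ for Tyler's estimator and $\gamma(\cdot)$ for the ratio of the largest to the smallest eigenvalue. If $p\to\infty$ and $p/n\to0$, then

$$\gamma\big(\Sigma_n^{-1}\Sigma(\widehat P_n)\big)=1+4(p/n)^{1/2}+o_p\big((p/n)^{1/2}\big),\tag{1.1}$$

just as for the covariance matrix of a Gaussian sample. His main result, Theorem 5.4 of the 1997 version, also provides a linear expansion, a coupling with a Wishart matrix, and an expansion for the estimator based on pairwise differences. The purpose of this note is to prove all of this more simply.

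Later work has taken other routes. Zhang, Cheng and Singer (2016) and Romanov, Kur and Nadler (2023) study the weights of the individual observations when $p$ and $n$ are comparable. Franks and Moitra (2020) use operator scaling to obtain the rate $(p/n)^{1/2}$ up to a logarithmic factor. Lau and Ramachandran (2025) remove this factor by analyzing a scaling flow under an expansion condition. The last two results give the order of the error, but not the constant in (1.1), and they do not treat pairwise differences. To our knowledge the original proof is the only one of the full theorem.

We keep Dümbgen's plan, which is to expand $\Sigma(\cdot)$ deterministically and then bound a random linear operator on symmetric matrices. Three steps become simpler.

1. The norm of that operator is a supremum over unit vectors $v$ and matrices $B$. The original proof discretizes both. To pay for $\exp(O(p^2))$ matrices it uses a tail bound for quadratic forms and a truncation, which causes the factor $\log(n/p)$. We take the supremum over $B$ exactly. It is a trace norm, whose mean is bounded by a variance and whose fluctuations are handled by a martingale.
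2. For pairwise differences, the original proof uses a second truncation and an exponential inequality for degenerate U-statistics. We regard the degenerate term as a U-statistic of large fixed order and reuse the inequality from the first step.
3. The original expansion uses Taylor bounds involving matrix square roots, Brouwer's theorem, and the general theory of solutions to Tyler's equation. We fix the trace of the inverse matrix. A geometric series and the contraction principle then give the expansion, and uniqueness takes a few more lines.

Section 2 contains the definitions. Sections 3 and 4 state the two tools, and Section 5 states the asymptotic results. The proofs are collected in Section 6. They rely on no result about Tyler's estimator from the literature.

## 2 Definitions and basic properties

Let $\mathbf M$ be the space of symmetric $p\times p$ matrices, with spectral norm $\|A\|$ and Euclidean norm $\|A\|_E=\operatorname{trace}(A^2)^{1/2}$. Let $\mathbf M(0)$ consist of its elements of trace zero, and $\mathbf M^+(p)$ of its positive definite elements of trace $p$. Linear operators on $\mathbf M$ or $\mathbf M(0)$ carry the norm induced by $\|\cdot\|$. The unit sphere of $\mathbf R^p$ is $\mathbf S$. For a real random variable $X$ and an integer $k\ge1$ we put $\|X\|_k=(\mathbb E|X|^k)^{1/k}$.

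Following Dümbgen, for $x\ne0$ and $B\in\mathbf M$ let

$$G(x):=p\,\frac{xx'}{x'x},\qquad F(x,B):=\frac{x'Bx}{x'x}\,G(x).$$

A signed measure in place of $x$ indicates integration with respect to $x$. For a distribution $Q$ on $\mathbf R^p\setminus\{0\}$, Tyler's equation reads

$$p\int\frac{xx'}{x'M^{-1}x}\,Q(dx)=M.\tag{2.1}$$

Positive multiples of a solution are again solutions. If exactly one solution lies in $\mathbf M^+(p)$, it is called $\Sigma(Q)$. If not, we set $\Sigma(Q):=0$, with $\gamma(0):=\infty$. In either case,

$$\text{any two of }\ \Sigma(Q),\ G(Q),\ I\ \text{ are at distance at most }p.\tag{2.2}$$

Replacing $x$ by $Ax$ with $A$ nonsingular turns $\Sigma(Q)$ into a positive multiple of $A\Sigma(Q)A'$. Hence (1.1) only has to be proved for spherically symmetric distributions. We need the following facts about them.

**Lemma 2.1** *Let $p\ge3$, and let $\mathbf y$ have a spherically symmetric distribution $P$ on $\mathbf R^p\setminus\{0\}$.*

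**[a]** *We have $G(P)=I$ and $F(P,B)=2B/(p+2)$ for $B\in\mathbf M(0)$. Also $\|v'G(\mathbf y)v\|_k\le k$ for all $v\in\mathbf S$ and $k\geq1$.*

**[b]** *There is an increasing function $H:[0,\infty)\to[0,2)$ such that*

$$2\big(\mathbb E\,G(x-\mathbf y)-I\big)=H(|x|)\,(G(x)-I)\qquad\text{for }x\neq0.$$

**[c]** *If $p\to\infty$ and $|\mathbf y|^2/p$ tends in probability to a positive constant, then $\|H(|\mathbf y|)-1\|_2\to0$.*

## 3 Linear expansion of $\Sigma(\cdot)$

Let $P$ and $Q$ be distributions on $\mathbf R^p\setminus\{0\}$ with $G(P)=I$. Then $\operatorname{trace}F(P,B)=\operatorname{trace}B$, so $B\mapsto B-F(P,B)$ maps $\mathbf M(0)$ into itself.

**Theorem 3.1** *Suppose that this map has an inverse $J$ with $\|J\|\le b$, where $b\ge1$, and that*

$$\eta:=\|F(Q-P,\cdot)\|\le(128\,b^2)^{-1},$$

*the norm being that of an operator on $\mathbf M$. Then $\Sigma(Q)\in\mathbf M^+(p)$ and*

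$$\big\|\Sigma(Q)-I-J(G(Q)-I)\big\|\le128\,b^3\,\eta\,\|G(Q)-I\|.$$

This is Theorem 3.2 of Dümbgen (1997) with explicit constants. Since $F(x,I)=G(x)$, we always have $\|G(Q)-I\|\le\eta$.

## 4 An exponential inequality for random operators

For a linear operator $L:\mathbf M\to\mathbf M$ and $v\in\mathbf S$, define the seminorm

$$|L|_v:=\max_{\|B\|\le1}|v'L(B)v|.$$

The reason for this definition is the identity

$$|F(x,\cdot)|_v=v'G(x)v.\tag{4.1}$$

Matrices are covered as well. If $A\in\mathbf M$ is identified with the operator $B\mapsto B_{11}A$, its norm is unchanged and $|A|_v=|v'Av|$.

Let $\mathbf y_1,\dots,\mathbf y_n$ be independent and identically distributed. Let $L=L(\mathbf y_1,\dots,\mathbf y_m)$ be an operator-valued kernel, symmetric in its $m\le n$ arguments, and put

$$U:=\binom nm^{-1}\sum_{i_1<\dots<i_m}L(\mathbf y_{i_1},\dots,\mathbf y_{i_m}),\qquad N:=\lfloor n/m\rfloor.$$

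**Theorem 4.1** *If $t>0$ and $\psi(t):=\sup_{v\in\mathbf S}\mathbb E\cosh(t|L|_v)-1$ is finite, then*

$$\mathbb E\exp\big(tN\|U-\mathbb EU\|/4\big)\le\exp\big(3p+2N\psi(t)\big).$$

Thus the dimension enters through $p$ only, although the operators act on a space of dimension $p(p+1)/2$.

**Corollary 4.2** *Let $m$ and $c$ be fixed, while $p$, the kernel and the distribution of the observations depend on $n$. Suppose that $p/n\to0$ and $\big\||L|_v\big\|_k\le ck$ for all $v$, $k$ and $n$. Then, with $\tau_n:=\sup_{v\in\mathbf S}\big\||L|_v\big\|_2$,*

$$\limsup_{n\to\infty}\,(n/p)^{1/2}\,\mathbb E\|U-\mathbb EU\|\le14\,m^{1/2}\limsup_{n\to\infty}\tau_n.$$

## 5 Asymptotic behavior of the two estimators

For each $n$ let $\mathbf y_1,\dots,\mathbf y_n$ be independent with an atomless distribution $P_n$ on $\mathbf R^p$, where

$$p=p_n\to\infty\qquad\text{and}\qquad\delta:=(p/n)^{1/2}\to0.$$

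Their empirical distribution is $\widehat P_n$. Further, $P_n^s$ is the distribution of $\mathbf y_1-\mathbf y_2$, and $\widehat P_n^s$ is the empirical distribution of the differences $\mathbf y_i-\mathbf y_j$ with $i\ne j$. We write $(Q_n,\widehat Q_n)$ for either of the pairs $(P_n,\widehat P_n)$ and $(P_n^s,\widehat P_n^s)$.

Our main result contains Theorem 5.4 of Dümbgen (1997).

**Theorem 5.1** *Let every $P_n$ be spherically symmetric around zero. Then, for both pairs, $\mathbb E\|G(\widehat Q_n)-I\|$ and $\mathbb E\|\Sigma(\widehat Q_n)-I\|$ are $O(\delta)$, and*

$$\mathbb E\big\|\Sigma(\widehat Q_n)-I-(1+2/p)(G(\widehat Q_n)-I)\big\|=O(p/n).\tag{5.1}$$

**[a]** *On an extension of the probability space there is a standard Wishart matrix $M_n$ with $n$ degrees of freedom for which*

$$\mathbb E\|\Sigma(\widehat P_n)-n^{-1}M_n\|=o(\delta).$$

*Furthermore, $\gamma(\Sigma(\widehat P_n))=1+4\delta+o_p(\delta)$.*

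**[b]** *With the increasing function $H_n:[0,\infty)\to[0,2)$ that Lemma 2.1 assigns to $P_n$,*

$$\mathbb E\Big\|\Sigma(\widehat P_n^s)-I-n^{-1}\sum_{i=1}^nH_n(|\mathbf y_i|)(G(\mathbf y_i)-I)\Big\|=o(\delta).$$

*If $|\mathbf y_1|^2/p$ tends in probability to a positive constant, then also $\mathbb E\|\Sigma(\widehat P_n^s)-\Sigma(\widehat P_n)\|=o(\delta)$.*

For more slowly growing $p$, moment conditions can take the place of symmetry. The next result is Theorem 5.1 of Dümbgen (1997), together with the symmetrized form in his Remark 5.3.

**Theorem 5.2** *For one of the two pairs, suppose that $G(Q_n)=I$ and*

$$\kappa_n^2:=\max_{v\in\mathbf S}\int(v'G(x)v)^2\,Q_n(dx)=O(1),$$

$$\sigma_n^2:=\max_{B\in\mathbf M(0),\,\|B\|=1}\int\Big(\frac{x'Bx}{x'x}\Big)^2Q_n(dx)=o(1).$$

*Put $g_n:=\|G(\widehat Q_n)-I\|$. If $p=O(n^{1/2})$, then*

$$\mathbb Eg_n=o(1)\qquad\text{and}\qquad\mathbb E\|\Sigma(\widehat Q_n)-G(\widehat Q_n)\|=o(\mathbb Eg_n).$$

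*If $p=O(n^{1/3})$, then $\mathbb Eg_n=O(\delta)$.*

## 6 Proofs

### 6.1 Proofs for Section 2

The Gaussian comparison in part [a] and the form of the identity in part [b] are taken from Dümbgen (1997). We add an argument for the monotonicity of $H$.

**Proof of Lemma 2.1 [a]:** Let $\mathbf z\sim\mathcal N_p(0,I)$. Then $G(\mathbf y)$ is distributed as $G(\mathbf z)$, and $\mathbf z\mathbf z'$ is the product of the independent factors $|\mathbf z|^2/p$ and $G(\mathbf z)$. Hence $G(\mathbf z)=\mathbb E(\mathbf z\mathbf z'\mid G(\mathbf z))$. This gives $G(P)=I$. By Jensen's inequality and the inequality of arithmetic and geometric means, it also gives

$$\|v'G(\mathbf z)v\|_k\le\|(v'\mathbf z)^2\|_k=\big(1\cdot3\cdots(2k-1)\big)^{1/k}\le k.\tag{6.1}$$

For $B\in\mathbf M(0)$, independence of length and direction yields

$$2B=\mathbb E(\mathbf z'B\mathbf z\;\mathbf z\mathbf z')=p^{-1}\,\mathbb E|\mathbf z|^4\,F(P,B)=(p+2)F(P,B).\qquad\square$$

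**Proof of Lemma 2.1 [b, c]:** The symmetric matrix $\mathbb EG(x-\mathbf y)-I$ has trace zero and commutes with every orthogonal map fixing $x$. It is therefore a multiple of $G(x)-I$, and by symmetry the factor depends only on $|x|$. Take $x=re_1$, with $e_1$ the first basis vector, and compare the upper left entries. With $u:=e_1'\mathbf y/|\mathbf y|$ and $s:=r/|\mathbf y|$ this gives

$$H(r)=2-\frac{2p}{p-1}\,\mathbb E\zeta,\qquad\zeta:=\frac{1-u^2}{1-2su+s^2}\in[0,1].\tag{6.2}$$

We use (6.2) to define $H(0)$ as well.

The variable $u$ is independent of $|\mathbf y|$, satisfies $\mathbb Eu^2=1/p$, and has density proportional to $(1-u^2)^{(p-3)/2}$. Multiplying this density by $p(1-u^2)/(p-1)$ gives the density of the first coordinate of a uniform unit vector $\mathbf w$ in $\mathbf R^{p+2}$. Consequently,

$$H(r)=2-2\,\mathbb E\varphi(r/|\mathbf y|),\qquad\varphi(a):=\mathbb E|e_1-a\mathbf w|^{-2}.$$

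The function $|x|^{-2}$ is superharmonic on $\mathbf R^{p+2}$, with Laplacian $-2(p-2)|x|^{-4}<0$ away from the origin. Its mean $\varphi(a)$ over the sphere with center $e_1$ and radius $a$ is thus decreasing in $a$. Since $\varphi(0)=1$ and $\varphi>0$, part [b] follows.

For [c], substitute $r=|\mathbf y^*|$ in (6.2), where $\mathbf y^*$ is an independent copy of $\mathbf y$. Then $s\to1$ and $u\to0$ in probability. So the bounded variable $\zeta$ tends to $1/2$ in $L^2$, and so does $\mathbb E(\zeta\mid\mathbf y^*)$. $\square$

### 6.2 Proof of Theorem 3.1

Put $g:=\|G(Q)-I\|\le\eta$. Below, $\eta$ is used only as an upper bound for $\|F(Q-P,\cdot)\|$. If $\eta=0$, then $g=0$ and we may replace $\eta$ by $(128b^2)^{-1}$. So let $\eta>0$, and put

$$\rho:=3b\eta<1/5,\qquad\Omega:=\{B\in\mathbf M(0):\|B\|\le\rho\}.$$

*Existence.* For $B\in\Omega$, the matrix $(I-B)^{-1}$ solves (2.1) if and only if

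$$\Psi(B):=p\int\frac{xx'}{x'(I-B)x}\,Q(dx)-(I-B)^{-1}$$

vanishes. Write $A^\circ:=A-p^{-1}\operatorname{trace}(A)I$, so that $\|A^\circ\|\le2\|A\|$. Since $\operatorname{trace}((I-B)\Psi(B))=0$ and $\operatorname{trace}(I-B)=p$, the equation $\Psi(B)=0$ is equivalent to $\Psi(B)^\circ=0$.

Now insert $(1-t)^{-1}=1+t+h(t)$, where $h(t):=\sum_{k\ge2}t^k$, into both terms of $\Psi$. The result is

$$\Psi(B)=G(Q)-I-\big(B-F(P,B)\big)+R(B),$$

$$R(B):=F(Q-P,B)+\int h\Big(\frac{x'Bx}{x'x}\Big)G(x)\,Q(dx)-h(B).$$

Thus the zeros of $\Psi$ are the fixed points of

$$\Phi(B):=J\big(G(Q)-I+R(B)^\circ\big).$$

On numbers or matrices of norm at most $\rho$, the function $h$ has Lipschitz constant at most $\sum_{k\ge2}k\rho^{k-1}\le3\rho$. As $G(x)$ is positive semidefinite and $\|G(Q)\|\le2$, we have $\|\int fG\,dQ\|\le2\sup|f|$ for real functions $f$. Hence $R$ has Lipschitz constant at most $\eta+9\rho\le28b\eta$ on $\Omega$, and that of $\Phi$ is at most $56b^2\eta\le1/2$.

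Moreover $\Phi(0)=J(G(Q)-I)$ has norm at most $bg\le\rho/3$. So $\Phi$ is a contraction of $\Omega$ into itself. Its unique fixed point $B$ satisfies

$$\|B\|\le2bg<\rho,\qquad\|B-J(G(Q)-I)\|=\|\Phi(B)-\Phi(0)\|\le112\,b^3\eta g.\tag{6.3}$$

*Uniqueness.* Let $A_0:=I-B$, and let $A_1\in\mathbf M^+(p)$ be such that $A_1^{-1}$ also solves (2.1). With $z:=A_0^{1/2}x$ and $D:=A_0^{-1/2}A_1A_0^{-1/2}$, the two equations become

$$p\int\frac{zz'}{z'z}\,dQ=I,\qquad p\int\frac{zz'}{z'Dz}\,dQ=D^{-1}.$$

Multiply them by $D$ and $D^2$, respectively, take traces and subtract:

$$\int\Big(\frac{z'D^2z}{z'Dz}-\frac{z'Dz}{z'z}\Big)\,dQ=0.$$

By the Cauchy–Schwarz inequality the integrand is nonnegative, and it vanishes only if $Dz$ is parallel to $z$. So $A_1x$ is parallel to $A_0x$ for $Q$-almost all $x$. For such $x$ and $A_s:=(1-s)A_0+sA_1$, the matrix $A_sxx'/(x'A_sx)$ does not depend on $s\in[0,1]$. Its integral is therefore $I/p$ for every $s$, which says that $A_s^{-1}$ solves (2.1). For small $s>0$ we have $I-A_s\in\Omega$, whence $A_s=A_0$. Thus $A_1=A_0$.

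*Normalization.* We have shown that $\Sigma(Q)=M/c$, where $M:=I+B+h(B)$ and $c:=\operatorname{trace}(M)/p$. The eigenvalues of $h(B)$ lie in $[0,2\|B\|^2]$, so $1\le c\le1+2\|B\|^2$ and $\|M\|\le2$. Hence

$$\Sigma(Q)-I-B=h(B)-(1-1/c)M$$

is a difference of two positive semidefinite matrices of norm at most $4\|B\|^2$. Its norm is then at most $4\|B\|^2\le16b^3\eta g$. Adding the bound in (6.3) completes the proof. $\square$

### 6.3 Proofs for Section 4

The ingredients are known. The averaging over blocks is Hoeffding's (1963), and the martingale is Yurinskii's (1974). The combination of a Euclidean bound for an expected trace norm with concentration and a net of vectors comes from work on randomizing quantum states; see Hayden, Leung, Shor and Winter (2004) and Dickinson and Nayak (2006).

**Proof of Theorem 4.1:** Let $T:=\sum_{i=1}^N(L_i-\mathbb EL)$ with independent copies $L_i$ of $L$. For each ordering of the observations, the first $N$ disjoint blocks of length $m$ produce a copy of $T$. The average of these $n!$ copies is $N(U-\mathbb EU)$. By convexity it suffices to bound $\mathbb E\exp(t\|T\|/4)$. Fix $v\in\mathbf S$.

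*The mean of $|T|_v$.* Define $L[v]\in\mathbf M$ by $v'L(B)v=\operatorname{trace}(L[v]B)$ for all $B\in\mathbf M$. This matrix is linear in $L$, and $|L|_v$ is the sum of its absolute eigenvalues. Thus $\|L[v]\|_E\le|L|_v\le p^{1/2}\|L[v]\|_E$ for every operator $L$. By independence,

$$(\mathbb E|T|_v)^2\le p\,\mathbb E\|T[v]\|_E^2\le pN\,\mathbb E\|L[v]\|_E^2\le pN\,\mathbb E|L|_v^2\le2pN\psi(t)/t^2.$$

It follows that

$$t\,\mathbb E|T|_v/2\le\big(pN\psi(t)/2\big)^{1/2}\le p/8+N\psi(t).\tag{6.4}$$

*The fluctuations of $|T|_v$.* Let $T_i^*$ arise from $T$ by replacing $L_i$ with an independent copy $L_i^*$, and put $d_i:=|T|_v-|T_i^*|_v$. Writing $\mathbb E_i$ for expectation given $L_1,\dots,L_i$, we have

$$|T|_v-\mathbb E|T|_v=\sum_{i=1}^N\mathbb E_id_i.$$

Given $L_1,\dots,L_{i-1}$, the variable $d_i$ is symmetrically distributed, and $|d_i|\le|L_i|_v+|L_i^*|_v$. Jensen's inequality and convexity of $\cosh$ give

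$$\mathbb E_{i-1}\exp(t\,\mathbb E_id_i/2)\le\mathbb E_{i-1}\cosh(td_i/2)\le\mathbb E\cosh(t|L|_v)\le e^{\psi(t)}.$$

Applying this for $i=N,\dots,1$ and using (6.4), we obtain

$$\mathbb E\exp(t|T|_v/2)\le\exp\big(p/8+2N\psi(t)\big).$$

*The supremum over $v$.* The sphere $\mathbf S$ has a $1/4$-net $V$ with at most $9^p$ points, and $\|A\|\le2\max_{v\in V}|v'Av|$ for all $A\in\mathbf M$ (Vershynin 2012, Lemmas 5.2 and 5.4). Hence $\|T\|\le2\max_{v\in V}|T|_v$, and

$$\mathbb E\exp(t\|T\|/4)\le9^p\exp\big(p/8+2N\psi(t)\big)\le\exp\big(3p+2N\psi(t)\big).\qquad\square$$

**Proof of Corollary 4.2:** Since $k^k\le e^kk!$, the power series of $\cosh$ gives

$$\psi(t)\le\tau_n^2t^2/2+2(ect)^4\qquad\text{if }ect\le1/2.\tag{6.5}$$

By Theorem 4.1 and Jensen's inequality, $\mathbb E\|U-\mathbb EU\|\le12p/(tN)+8\psi(t)/t$. For $t=a(p/N)^{1/2}$ with fixed $a>0$, this is at most

$$(p/N)^{1/2}\big(12/a+4a\tau_n^2+o(1)\big).$$

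Let $n\to\infty$, note that $n/N\to m$, and take the infimum over $a$. $\square$

### 6.4 Proofs for Section 5

The operator $F(\widehat Q_n,\cdot)$ is a U-statistic of order $m=1$ or $m=2$ with mean $F(Q_n,\cdot)$. By (4.1), Theorem 4.1 applies to

$$\eta_n:=\|F(\widehat Q_n-Q_n,\cdot)\|\qquad\text{with}\qquad\psi(t)=\sup_{v\in\mathbf S}\int\cosh(t\,v'G(x)v)\,Q_n(dx)-1.$$

**Proof of Theorem 5.1, first assertions:** Both $P_n$ and $P_n^s$ are spherically symmetric. By Lemma 2.1 [a] and (6.5), $\psi(t)=O(t^2)$ as $t\to0$, uniformly in $n$. Take $t=4p/(N\delta)=O(\delta)$. Then $N\psi(t)=O(p)$, so for some constant $C$ and all large $n$,

$$\mathbb E\exp(p\,\eta_n/\delta)\le e^{Cp}.\tag{6.6}$$

Jensen's inequality gives $\mathbb E\exp(\eta_n/\delta)\le e^C$, and hence $\mathbb E\eta_n^2=O(\delta^2)$. Since $p/\delta=(pn)^{1/2}$, $\delta\to0$ and $p\to\infty$, Markov's inequality gives

$$\mathbb P(\eta_n>\epsilon)\le\exp(-n^{1/2})\qquad\text{for each fixed }\epsilon>0\text{ and all large }n.\tag{6.7}$$

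By Lemma 2.1 [a], the operator $J$ belonging to $Q_n$ is multiplication by $1+2/p$. Use Theorem 3.1 with $b=2$ if $\eta_n\le1/512$, and (2.2) otherwise. This bounds the left side of (5.1) by

$$1024\,\mathbb E\eta_n^2+3p\exp(-n^{1/2})=O(p/n).$$

Also $\mathbb E\|G(\widehat Q_n)-I\|\le\mathbb E\eta_n=O(\delta)$. Together these bounds yield

$$\mathbb E\|\Sigma(\widehat Q_n)-G(\widehat Q_n)\|=O(\delta^2+\delta/p)=o(\delta).\tag{6.8}$$

Thus $\mathbb E\|\Sigma(\widehat Q_n)-I\|=O(\delta)$, and in parts [a] and [b] we may replace $\Sigma(\cdot)$ by $G(\cdot)$. $\square$

**Proof of Theorem 5.1 [a]:** Multiply the directions $\mathbf y_i/|\mathbf y_i|$ by $\chi_p$-variables, independent of each other and of the data. This gives independent standard Gaussian vectors $\mathbf z_i$ with $G(\mathbf z_i)=G(\mathbf y_i)$. Put $M_n:=\sum_i\mathbf z_i\mathbf z_i'$. Then $G(\widehat P_n)-n^{-1}M_n$ is the mean of $n$ independent copies of the centered matrix

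$$L=G(\mathbf z_1)-\mathbf z_1\mathbf z_1'=(1-|\mathbf z_1|^2/p)\,G(\mathbf z_1).$$

By (6.1) we have $\|v'Lv\|_k\le2k$, and independence of the two factors gives $\|v'Lv\|_2\le2(2/p)^{1/2}\to0$. Corollary 4.2 and (6.8) prove the coupling.

It remains to locate the extreme eigenvalues of $n^{-1}M_n$. Here we follow Dümbgen. By Silverstein (1985), the eigenvalues of $M_n$ are jointly distributed as those of $XX'$, where $X$ is a lower bidiagonal $p\times p$ matrix with independent entries $X_{ii}\sim\chi_{n-i+1}$ and $X_{i+1,i}\sim\chi_{p-i}$.

The variables $|\chi_k-k^{1/2}|\le|\chi_k^2-k|/k^{1/2}$ have bounded fourth moments. So the largest of the $2p-1$ deviations of this kind in $X$ is $O_p(p^{1/4})$. Further, $n^{1/2}-(n-i+1)^{1/2}\le p/n^{1/2}=o(p^{1/2})$. The spectral norm of a bidiagonal matrix is at most twice its largest absolute entry. Therefore, in spectral norm,

$$n^{-1/2}X=I+\delta Z+o_p(\delta),\qquad n^{-1}XX'=I+\delta(Z+Z')+o_p(\delta),$$

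where the only nonzero entries of $Z$ are $Z_{i+1,i}=(1-i/p)^{1/2}$.

Clearly $\|Z+Z'\|\le2$. For fixed $k$, the two unit vectors with coordinates $v_i=k^{-1/2}(\pm1)^i\,1\{i\le k\}$ satisfy $v'(Z+Z')v\to\pm2(1-1/k)$. So the extreme eigenvalues of $n^{-1}M_n$ are $1\pm2\delta+o_p(\delta)$. By the coupling, the same holds for $\Sigma(\widehat P_n)$. $\square$

**Proof of Theorem 5.1 [b]:** Put

$$W(x):=H_n(|x|)(G(x)-I),\qquad K(x,y):=G(x-y)-I-\tfrac12\big(W(x)+W(y)\big).$$

The first claim amounts to $\mathbb E\|U\|=o(\delta)$ for

$$U:=G(\widehat P_n^s)-I-n^{-1}\sum_{i=1}^nW(\mathbf y_i)=\binom n2^{-1}\sum_{i<j}K(\mathbf y_i,\mathbf y_j).$$

Since $|\mathbf y_1|$ and $G(\mathbf y_1)$ are independent, $\mathbb EW(\mathbf y_1)=0$. Lemma 2.1 [b] then gives $\mathbb EK(x,\mathbf y_1)=0$ for all $x\ne0$. So the variables $v'K(\mathbf y_i,\mathbf y_j)v$, $i<j$, are centered and uncorrelated. By Lemma 2.1 [a] and $0\le H_n<2$, their $L^k$-norms are at most $3(k+1)\le6k$.

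Now fix $m\ge2$. For $n\ge m$, the same matrix $U$ is the U-statistic of order $m$ with kernel

$$L:=\binom m2^{-1}\sum_{i<j\le m}K(\mathbf y_i,\mathbf y_j).$$

This kernel satisfies $\|v'Lv\|_k\le6k$ and $\|v'Lv\|_2\le12\binom m2^{-1/2}\le24/m$. Corollary 4.2 yields

$$\limsup_{n\to\infty}\delta^{-1}\,\mathbb E\|U\|\le336\,m^{-1/2}.$$

As $m$ is arbitrary, the first claim follows.

For the second claim, note that $I+n^{-1}\sum_iW(\mathbf y_i)-G(\widehat P_n)$ is the mean of $n$ independent copies of the centered matrix

$$L=(H_n(|\mathbf y_1|)-1)(G(\mathbf y_1)-I).$$

Here $\|v'Lv\|_k\le2k$. By independence and Lemma 2.1 [c], $\|v'Lv\|_2\le3\|H_n(|\mathbf y_1|)-1\|_2\to0$. By Corollary 4.2 this mean has expected norm $o(\delta)$. The first claim and (6.8) finish the proof. $\square$

**Proof of Theorem 5.2:** Since $0\le v'G(x)v\le p$, we have $\psi(t)\le\kappa_n^2t^2e^{pt}$. If $p=O(n^{1/3})$, the choice $t=4p/(N\delta)$ gives $pt=O(1)$ and $N\psi(t)=O(p)$. So (6.6) holds, and $\mathbb Eg_n\le\mathbb E\eta_n=O(\delta)$.

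Now assume only $p=O(n^{1/2})$, and take $t=4an^{1/2}/N$ with fixed $a>0$. Then $N\psi(t)=O(1)$, so

$$\mathbb P(\eta_n>\epsilon)\le\exp\big(3p+O(1)-a\epsilon n^{1/2}\big).$$

A sufficiently large $a$ gives (6.7). As $g_n\le\min(\eta_n,p)$, it follows that $\mathbb Eg_n\to0$.

The Cauchy–Schwarz inequality shows that $F(Q_n,\cdot)$ has norm at most $\kappa_n\sigma_n\to0$ on $\mathbf M(0)$. So $J$ exists for large $n$, and $\|J-\mathrm{id}\|\to0$. For fixed $0<\epsilon\le1/512$, Theorem 3.1, (2.2) and (6.7) give

$$\mathbb E\|\Sigma(\widehat Q_n)-G(\widehat Q_n)\|\le(1024\,\epsilon+o(1))\,\mathbb Eg_n+p\exp(-n^{1/2}).$$

It remains to show that the last term is $o(\mathbb Eg_n)$. The matrix $G(\widehat Q_n)-I$ is the mean of at most $n^2$ centered matrices, each of squared Euclidean norm $p^2-p$. Any two of them are either independent, or independent and identically distributed given a shared observation. Their expected inner product is thus nonnegative, and

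$$(p^2-p)/n^2\le\mathbb E\|G(\widehat Q_n)-I\|_E^2\le p\,\mathbb Eg_n^2\le p^2\,\mathbb Eg_n.$$

Hence $\mathbb Eg_n\ge1/(2n^2)$, which suffices. $\square$

## 7 Final remarks

The argument also gives a bound for finite samples. Let $P_n$ be spherically symmetric on $\mathbf R^p\setminus\{0\}$, with $p\ge3$ and $n\ge2$. Lemma 2.1 [a] gives $\psi(t)\le\sum_{j\ge1}(et)^{2j}\le10t^2$ for $t\le1/6$. If $\eta_n\le s\le1/512$, Theorem 3.1 gives $\|\Sigma(\widehat Q_n)-I\|\le2s+1024s^2\le4s$. Theorem 4.1 with $t=s/160$ therefore implies

$$\mathbb P\big(\|\Sigma(\widehat Q_n)-I\|>4s\big)\le\exp\big(3p-Ns^2/1280\big)\qquad\text{for }0<s\le1/512.$$

For Tyler's estimator, where $N=n$, this recovers the sample complexity bound in Theorem 1.1 of Lau and Ramachandran (2025). For the symmetrized estimator it holds with $N=\lfloor n/2\rfloor$.

We have not tried to optimize constants, and we do not claim that the order $p/n$ in (5.1) is best possible. Dümbgen's general existence criterion, his limit theorems in fixed dimension and his results on estimated centers are not treated here.
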